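\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Dch}{D_{\mathrm{ch}}}
\newcommand{\Gam}{\overline{\Gamma}^{*}}
\newcommand{\lc}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{Semantic Private Information Retrieval with Dependent Messages: Exact Capacity for Linear Libraries with Size Gaps, and Undecidability in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In semantic private information retrieval (PIR), $K$ messages of arbitrary sizes and popularities are replicated on $N$ databases. We study this problem when the messages may depend on one another, under perfect privacy and vanishing probability of error. The standard converse is the chain bound of Chen, Wang and Jafar, which is known to be tight for a few special dependence patterns. We prove two results, both of which rely on unequal message sizes. First, let the messages be arbitrary linear functions of uniform data, let any $T$ databases collude, and order the messages greedily by the new information that they add. If this ordering has no ties, the chain bound is the exact download cost once $N/T$ reaches an explicit threshold. For all large $N/T$, this gives the capacity of every pattern of overlapping files with generic sizes, including multi-message PIR with any number of requested files. Second, no such formula holds in general. For any fixed number $N\geq2$ of non-colluding databases, we turn each nonzero integer polymatroid into a library of overlapping files that meets a prescribed download cost if and only if the polymatroid is almost entropic. Hence, already with two databases, nonlinear schemes can beat all linear ones, and the optimal cost is not a maximum of finitely many linear functions of the file sizes. By a theorem of Yashfe, it is also undecidable whether the chain bound is tight.
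\end{abstract}

\section{Introduction}

Private information retrieval (PIR) \cite{chor} lets a user fetch one of $K$ messages from $N$ replicated databases while hiding which one. For independent messages of equal size, Sun and Jafar found the minimum download, first without collusion \cite{sunjafar} and then when any $T$ databases may pool their queries \cite{tpir}. Vithana, Banawan and Ulukus \cite{semantic} introduced \emph{semantic} PIR, in which each message has its own size and popularity. For sizes $L_1\geq\dots\geq L_K$, the minimum download is
\begin{align}\label{eq:sem}
L_1+\rho L_2+\dots+\rho^{K-1}L_K,\qquad \rho=T/N .
\end{align}
This was proved in \cite{semantic} for $T=1$, and by Nomeir, Aytekin and Ulukus \cite{semtpir} for all $T<N$.

These results assume that the messages are independent. The items in a real catalog often share content: playlists have tracks in common, software bundles have packages in common, and reports are computed from the same records. Chen, Wang and Jafar \cite{search} formulated PIR with dependent messages and gave a converse, which we call the \emph{chain bound}. It is \eqref{eq:sem} with each size replaced by the entropy of that message given the preceding ones. Without collusion, it is tight for two messages and for scalar linear combinations of files \cite{computation}, and for contiguous blocks of files \cite{contiguous}. It is also tight in multi-message PIR, where the user wants $P$ out of $F$ files of equal size, if $P\geq F/2$ or $P$ divides $F$ \cite{mpir}. The case $P\geq F/2$ extends to collusion \cite{zhangge}. The schemes of \cite{mpir,lp} leave a gap for the other values of $P$, and Issa and Heidarzadeh \cite{pssr} list the tightness of the bound for general families of file subsets as open.

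Most of that work concerns messages of equal size. In this paper, we follow \cite{semantic} in treating the sizes as free parameters, and we ask whether \eqref{eq:sem} extends to dependent messages. We show that it does when the dependence is linear and the sizes are separated, and that it has no extension of the same kind in general.

We present two achievable schemes. The first applies to linearly dependent messages. It draws the query noise from the nested spaces spanned by the first few messages, and it uses the gaps between sizes to pay for cancelling that noise. The second applies to a family of libraries that we construct from polymatroids. There, the sizes are tuned so that many chains give the same bound. A scheme that meets all of them must realize the polymatroid in the answer of a single database.

Concretely, we obtain the following. 1) For linear dependence and any $T<N$, the chain bound is the exact cost under an explicit gap condition. For every overlap pattern, the condition holds for generic file sizes once $N/T$ is large. 2) For $T=1$ and any fixed $N\geq2$, knowing the capacities of overlapping files would determine the closure of the entropy region. Therefore, linear schemes do not suffice, no finite maximum of linear expressions gives the cost, and, by \cite{yashfe}, no algorithm decides whether the chain bound is tight. The second result is a PIR counterpart of the correspondence between entropy functions and network codes due to Chan and Grant \cite{changrant}. Nonlinear schemes were previously shown to reduce the storage overhead of multiround PIR \cite{multiround}; here, they reduce the download.

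\section{Problem Formulation}

A \emph{library} is a tuple $(W_1,\dots,W_K)$ of finite random variables. We fix a field $\F_q$ and measure entropy in $q$-ary symbols. Message $k$ has size $L_k=H(W_k)>0$ and prior probability $p_k>0$. We write $W_{<j}=(W_1,\dots,W_{j-1})$, and similarly $W_{\leq j}$. We consider two classes of libraries.
\begin{itemize}
\item In a \emph{linear library}, each $W_k$ is a linear function of one uniform vector over $\F_q$.
\item In an \emph{overlapping library}, there are independent uniform vectors over $\F_q$, called \emph{files}, and each message is a set of files. Every file belongs to some message. Such a library is linear.
\end{itemize}

Each database stores $\ell$ independent copies of the library, denoted by $W_1^\ell,\dots,W_K^\ell$. A user who wants message $k$ draws queries $Q^{[k]}_1,\dots,Q^{[k]}_N$ independently of the stored data. Database $n$ returns a string $A_n^{[k]}$ over $\F_q$. This string is a function of $Q_n^{[k]}$ and the stored data, and its length is determined by $Q_n^{[k]}$. The scheme is \emph{linear} if, for each value of the query, this function is $\F_q$-linear. We fix $1\leq T<N$, put $\rho=T/N$, and impose two conditions on a sequence of schemes with $\ell\to\infty$.

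\textbf{Correctness:} For each $k$, the user recovers $W_k^\ell$ from the queries and answers with probability tending to one. This is the criterion of \cite{search}.

\textbf{Privacy:} For each set $\mathcal T$ of $T$ databases, the distribution of $Q^{[k]}_{\mathcal T}$ does not depend on $k$.

By privacy, the expected total answer length is the same for all $k$. We divide it by $\ell$ and let $D^*$ be the infimum of its limits over all such sequences. With the rate defined as in \cite{semantic}, the capacity is
\begin{align}
C=\frac{\mathbb E[L]}{D^*},\qquad \mathbb E[L]=\sum_{k=1}^Kp_kL_k .
\end{align}
The chain bound, whose proof we recall in Section~\ref{sec:converse}, is
\begin{align}\label{eq:chain}
D^*\geq \Dch=\max_{\pi}\sum_{j=1}^K\rho^{j-1}H\big(W_{\pi(j)}\mid W_{\pi(1)},\dots,W_{\pi(j-1)}\big),
\end{align}
where $\pi$ ranges over the permutations of $[K]$.

A \emph{polymatroid} on $[r]$ is a nondecreasing submodular set function $h$ with $h(\emptyset)=0$. It is \emph{almost entropic} if it is a limit of functions $S\mapsto H(U_S)$, where $U_1,\dots,U_r$ are finite random variables. We denote the set of these limits by $\Gam_r\subset\mathbb R^{2^r-1}$. We use five known facts.
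\begin{enumerate}
\item[(F1)] $\Gam_r$ is a closed convex cone with nonempty interior \cite{zhangyeung}. It contains the conditional entropy functions $S\mapsto H(U_S\mid V)$ and the functions $S\mapsto\sum_{i\in S}c_i$ with $c_i\geq0$.
\item[(F2)] If $h\in\Gam_r$, then its \emph{tight part} $S\mapsto h(S)-\sum_{i\in S}\big(h([r])-h([r]\setminus\{i\})\big)$ is in $\Gam_r$ \cite{convolution}.
\item[(F3)] The rank function of any four subspaces satisfies Ingleton's inequality, which in entropy notation reads $I(1;2)\leq I(1;2\mid3)+I(1;2\mid4)+I(3;4)$. Some member of $\Gam_4$ violates it; see \cite{hammer}.
\item[(F4)] The cone $\Gam_4$ is not polyhedral \cite{matus}.
\item[(F5)] No algorithm decides, given $r$ and an integer vector $h$, whether $h\in\Gam_r$ \cite{yashfe}.
\end{enumerate}
Fact (F5) is used only in part (c) of Corollary~\ref{cor:hard}.

\section{Main Results and Discussions}

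Our first result gives the capacity of linear libraries whose messages are separated in size. For a given indexing of the messages, define
\begin{align}
d_j=H(W_j\mid W_{<j}),\qquad D_j=\sum_{i=j}^K\rho^{i-j}d_i,\qquad D_{K+1}=0 .
\end{align}

\begin{theorem}\label{thm:gap}
Let $1\leq T<N$. Suppose that the messages of a linear library can be indexed so that
\begin{align}\label{eq:gap}
H(W_k\mid W_{<j})\leq(1-\rho)D_j\quad\text{for all $j<k$ with }H(W_k\mid W_{\leq j})>0 .
\end{align}
Then $D^*=\Dch=D_1$, and the capacity is
\begin{align}\label{eq:cap}
C=\frac{\mathbb E[L]}{H(W_1)+\frac TN H(W_2\mid W_1)+\dots+\left(\frac TN\right)^{K-1}H(W_K\mid W_{<K})}.
\end{align}
\end{theorem}

Our second result describes what can happen without the gap condition.

\begin{theorem}\label{thm:univ}
Fix $N\geq2$ and $T=1$. From any nonzero integer polymatroid $h$ on $[r]$, one can compute an overlapping library with $3\cdot2^r$ messages and an integer $\tau\leq\Dch$ such that
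\begin{align}
D^*=\tau\quad\text{if and only if}\quad h\text{ is almost entropic}.
\end{align}
Moreover, if $r=4$ and linear schemes approach the cost $\tau$, then $h$ satisfies Ingleton's inequality.
\end{theorem}

Section~\ref{sec:ach} contains the schemes for both theorems, and Section~\ref{sec:converse} contains the converses. We first draw their consequences.

An indexing is \emph{greedy} if each $W_j$ maximizes $H(W_k\mid W_{<j})$ over $k\geq j$. Its \emph{relative gap} $\gamma$ is the minimum of $1-H(W_k\mid W_{<j})/d_j$ over the pairs $(j,k)$ in \eqref{eq:gap}, with $\gamma=1$ if there are none. We say that it has \emph{no ties} if $\gamma>0$. Thus, two candidates that add the same information do not count as a tie.

\begin{corollary}[Generic Sizes]\label{cor:generic}
If a linear library has a greedy indexing without ties, then \eqref{eq:cap} holds for that indexing whenever $N/T\geq1/\gamma$, and in particular whenever $N/T\geq L_1$. This applies to every overlapping library in which different sets of files have different total sizes.
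\end{corollary}

\begin{proof}
If $\rho\leq\gamma$, then $H(W_k\mid W_{<j})\leq(1-\rho)d_j\leq(1-\rho)D_j$ for the pairs in \eqref{eq:gap}. The entropies are integers and $d_j\leq L_1$, so $\gamma>0$ implies $\gamma\geq1/L_1$. For the last claim, a message with $H(W_k\mid W_{<j})=d_j$ must add the same files as $W_j$. It is therefore determined by $W_{\leq j}$.
\end{proof}

\begin{corollary}[Semantic Multi-Message PIR]\label{cor:mpir}
Let the user request any $P$ out of $F$ independent files of sizes $s_1\geq\dots\geq s_F$. If $s_{jP}-s_{jP+1}\geq\rho\,(s_{(j-1)P+1}+\dots+s_{jP})$ for all $j\geq1$ with $jP<F$, then
\begin{align}
D^*=\sum_{i=1}^F\rho^{\lceil i/P\rceil-1}s_i .
\end{align}
\end{corollary}

\begin{proof}
Split the files into consecutive blocks of $P$, the last of which may be shorter. Let $W_j$ be a request containing block $j$, and list the other requests afterwards. A request that is not contained in the first $j$ blocks adds at most $d_j-s_{jP}+s_{jP+1}\leq(1-\rho)d_j$ symbols to the first $j-1$ blocks. Hence \eqref{eq:gap} holds.
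\end{proof}

An overlapping library is described by its \emph{Venn sizes} $s_I$, $\emptyset\neq I\subseteq[K]$, where $s_I$ is the total size of the files that belong exactly to the messages in $I$. Both \eqref{eq:sem} and $\Dch$ are maxima of finitely many linear functions of these sizes.

\begin{corollary}[No General Formula]\label{cor:hard}
Fix $N\geq2$ and $T=1$.
\begin{enumerate}
\item[(a)] For some overlapping library with $48$ messages, the capacity is strictly larger than the supremum of the rates of linear schemes.
\item[(b)] For $K=48$, the cost $D^*$ is not a maximum of finitely many linear functions of the Venn sizes.
\item[(c)] No algorithm decides whether a given overlapping library has $D^*=\Dch$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) By (F1), rational points are dense in $\Gam_4$. By (F3) and scaling, some integer $h\in\Gam_4$ violates Ingleton's inequality. Apply Theorem~\ref{thm:univ} to it.

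(b) Take $r=4$ in the construction of Section~\ref{sec:library}. All its parameters are linear in $h$. The Venn sizes are linear in $h$ on each of the finitely many polyhedral cones on which the order of the numbers $u_S$, and that of the numbers $v_S$, is fixed. If $D^*$ had the stated form, the equation $D^*=\tau$ would define a finite union of polyhedral cones with the same rational points as $\Gam_4$. Rational points are dense in $\Gam_4$ and in each full-dimensional cone of the union, and $\Gam_4$ is the closure of its interior. Hence $\Gam_4$ would equal the union of the full-dimensional cones. Being convex, it would be generated by their finitely many generators, contrary to (F4).

(c) Such an algorithm would decide whether a nonzero integer vector $h$ is in $\Gam_r$, as follows. Reject $h$ if it is not a polymatroid. Otherwise, compute the library, $\tau$ and $\Dch$, and accept exactly when $\Dch=\tau$ and $D^*=\Dch$. This contradicts (F5).
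\end{proof}

\begin{remark}\label{rem:sharp}
The threshold $1/\gamma$ in Corollary~\ref{cor:generic} has the right order in the worst case. In Section~\ref{sec:small}, we give four overlapping messages with $1/\gamma=2s+5$ for which $D^*>\Dch$ whenever $2\leq N/T<s/33$.
\end{remark}

\begin{remark}
Condition \eqref{eq:gap} is sufficient but not necessary, as the known results for equal sizes show. It can be combined with \eqref{eq:sem}. Append to each $W_k$ in Theorem~\ref{thm:gap} an independent uniform part, with sizes nonincreasing in $k$, and serve these parts by the scheme of \cite{semantic,semtpir}. The downloads add, and so do the chain sums for this indexing. Thus \eqref{eq:cap} holds for the enlarged library as well.
\end{remark}

\section{Achievability Proofs}\label{sec:ach}

Scheme 1 proves the achievability part of Theorem~\ref{thm:gap}, and Scheme 2 proves that of Theorem~\ref{thm:univ}. Both use the following fact: at most $a$ independent uniform vectors in $\F^a$ are linearly independent with probability at least $1-1/(|\F|-1)$.

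\subsection{Achievable Scheme 1}

Let $\F=\F_{q^e}$ contain distinct elements $\alpha_1,\dots,\alpha_N$. Put $\beta=N^K$ and $\ell=\beta e$. Packing $e$ copies into one symbol of $\F$ gives $\beta$ copies of the same linear library over $\F$. Let $\mathcal W_k$ be the space of linear forms in these copies of $W_k$. Let $\mathcal V_j=\mathcal W_1+\dots+\mathcal W_j$ and $\mathcal V_0=0$. The \emph{level} of a form is the least $j$ such that it lies in $\mathcal V_j$. Define
\begin{align}
\upsilon_j=\frac\beta N(D_j-D_{j+1}),\qquad c_j=(N-T)\sum_{i\geq j}\upsilon_i=\beta(1-\rho)D_j .
\end{align}
The $\upsilon_j$ are integers. They are nonnegative, because \eqref{eq:gap} gives $d_i\leq(1-\rho)D_j$ for all $i>j$, and hence $D_{j+1}\leq D_j$. Since $d_j=D_j-\rho D_{j+1}$, we also have
\begin{align}\label{eq:fill}
c_j+T\upsilon_j=\beta d_j=\dim(\mathcal V_j/\mathcal V_{j-1}).
\end{align}
Suppose that the user wants $W_k$.

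\begin{enumerate}
\item \textbf{Groups:} For each $j$, create $\upsilon_j$ groups of level $j$. Each has $T$ \emph{noise forms} $\xi_0,\dots,\xi_{T-1}$, drawn independently and uniformly from $\mathcal V_j$. It also has $N-T$ \emph{slots}, which will hold forms $\xi_T,\dots,\xi_{N-1}\in\mathcal V_j$. Unused slots hold $0$. There are $c_j$ slots of level at least $j$.

\item \textbf{Target list:} Let $t$ be the least index with $\mathcal W_k\subseteq\mathcal V_t$. Choose a basis of $\mathcal W_k$ that contains a basis of each $\mathcal W_k\cap\mathcal V_j$. It has $w_j=\beta H(W_k\mid W_{<j})$ forms of level at least $j$. By \eqref{eq:gap}, $w_j\leq c_j$ for all $j<t$.

\item \textbf{Direct placement:} If also $w_t\leq c_t$, sort the basis forms and the slots by decreasing level and match them in this order. Each form is placed in a slot of at least its own level. Go to step 5.

\item \textbf{Lowering the excess:} If $w_t>c_t$, fill all slots of level at least $t$ with $c_t$ fixed basis forms of level $t$. By \eqref{eq:fill}, these forms and the $T\upsilon_t$ noise forms of the level-$t$ groups give a basis of $\mathcal V_t/\mathcal V_{t-1}$, except with probability at most $1/(|\F|-1)$. In the exceptional case, leave the other slots unused and declare an error.

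Otherwise, from each remaining basis form of level $t$, subtract the combination of these $\beta d_t$ forms that agrees with it modulo $\mathcal V_{t-1}$. Replace the form by the difference. All unplaced forms now lie in $\mathcal V_{t-1}$; if $t=1$, they are zero. For $1\leq j<t$, at most $w_j-c_t\leq c_j-c_t$ of them have level at least $j$. The nonzero ones therefore fit in the remaining slots, as in step 3.

\item \textbf{Queries:} For each group, ask database $n$ for the value of $\sum_{i=0}^{N-1}\alpha_n^i\xi_i$. The queries are sent even if an error was declared.
\end{enumerate}

Step 5 is the usual ramp secret sharing of several queries; see \cite{henry}. The gain comes from the nested noise spaces and from step 4, which makes the noise of level $t$ useful.

\subsubsection{Correctness and Rate of Scheme 1}

By interpolation, the user learns the value of every noise form and every form in a slot. Unless an error was declared, adding back the combinations subtracted in step 4 gives the values of a basis of $\mathcal W_k$. The probability of error tends to zero as $e\to\infty$. The download per copy of the library is
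\begin{align}
\frac N\beta\sum_{j=1}^K\upsilon_j=D_1 .
\end{align}

\subsubsection{Proof of Privacy}

Reveal the groups in decreasing order of level. The slots of each group depend only on $k$ and on the noise of groups of strictly higher level. Condition on everything drawn for the preceding groups. The $T$ queries seen by $\mathcal T$ are then a fixed translate of the image of $(\xi_0,\dots,\xi_{T-1})$ under an invertible Vandermonde matrix. They are uniform on $\mathcal V_j^T$. Thus, for every $k$, the databases in $\mathcal T$ see independent uniform forms from the same spaces.

\subsection{Examples of Scheme 1}

\subsubsection{Example 1: $N=2$, $T=1$, $K=4$}

Let $x,y,z$ be independent uniform symbols, and let $W_1=(x,y)$, $W_2=z$, $W_3=x+z$ and $W_4=y+z$. Then $(d_1,\dots,d_4)=(2,1,0,0)$ and $D_1=5/2$. Condition \eqref{eq:gap} reads $1\leq5/4$. Here $\beta=4$ copies suffice, with $\upsilon_2=2$ and $\upsilon_1=3$. Table~\ref{tab:ex} shows the queries for $\alpha_1=0$ and $\alpha_2=1$. The forms $a_1,a_2$ are random in all the symbols, while $b_1,b_2,b_3$ are random in the $x$ and $y$ symbols.

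\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Level & Database 1 & Database 2, for $W_1$ & Database 2, for $W_3$\\
\hline
2 & $a_1$ & $a_1+x_1$ & $a_1+x_1+z_1$\\
2 & $a_2$ & $a_2+x_2$ & $a_2+x_2+z_2$\\
\hline
1 & $b_1$ & $b_1+x_3$ & $b_1+\Delta_3$\\
1 & $b_2$ & $b_2+x_4$ & $b_2+\Delta_4$\\
1 & $b_3$ & $b_3+y_1$ & $b_3$\\
\hline
\end{tabular}
\caption{Queries in Example 1.}\label{tab:ex}
\end{table}

For $W_1$, the differences give five symbols, and $b_1,b_2,b_3$ give the other three. For $W_3$, the form $\Delta_i$ is $x_i+z_i$ minus the combination of $a_1,a_2,x_1+z_1,x_2+z_2$ that cancels all $z$ symbols. The cost is $10/4=5/2$. Treating the messages as independent, as in \eqref{eq:sem}, would cost $23/8$.

\subsubsection{Example 2: Two out of five files}

The case $P=2$, $F=5$ is the smallest one left open in \cite{mpir}. Let the sizes be $5,4,3,2,1$, so that $(d_1,d_2,d_3)=(9,5,1)$. Condition \eqref{eq:gap} becomes $8\leq(1-\rho)(9+5\rho+\rho^2)$ and $4\leq(1-\rho)(5+\rho)$. Both hold for $\rho\leq1/5$. Hence $D^*=9+5\rho+\rho^2$ whenever $N\geq5T$.

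\subsection{Achievable Scheme 2}

\subsubsection{The Library}\label{sec:library}

Let $T=1$, and let $h$ be a nonzero integer polymatroid on $[r]$. We replace $h$ by $(N-1)h$, which affects neither membership in $\Gam_r$ nor Ingleton's inequality. Define the integers
\begin{gather}
\eta=h([r]),\quad \lambda=2\eta,\quad g=\lambda r-\eta,\quad m=2\lambda r,\quad \sigma=\lambda+m,\quad \mu=\sigma+\lambda,\\
u_S=\frac{N(\eta-h(S))}{N-1},\qquad v_S=\mu(r-|S|)+\frac{\eta-h(S)}{N-1}\qquad(S\subseteq[r]),\label{eq:uv}\\
v=v_\emptyset,\quad \zeta=r\sigma+g+m+2v,\quad \tau=2N\zeta,\quad z=\tau-N\mu r-m-2v .\label{eq:tau}
\end{gather}
Note that $0\leq u_S\leq m$, $0\leq v_S\leq v$ and $z>0$. The files are as follows:
\begin{itemize}
\item one file $Z$ of size $z$;
\item files $X_1,\dots,X_r$ of size $N\mu$;
\item files $Y_1,\dots,Y_m$ of size $N$;
\item \emph{pads} $E_1,\dots,E_v,E'_1,\dots,E'_v$ of size $N$.
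\end{itemize}
For each $S\subseteq[r]$, with $S^c=[r]\setminus S$, there are two \emph{long} messages and one \emph{short} message,
\begin{align}
M_S&=(Z,X_S,E_1,\dots,E_{v_S}),\qquad M'_S=(Z,X_S,E'_1,\dots,E'_{v_S}),\\
R_S&=(X_{S^c},Y_{u_S+1},\dots,Y_m,\text{ all $2v$ pads}).
\end{align}
The messages $M_{[r]}$ and $M'_{[r]}$ coincide, which is harmless. The short messages will bound certain conditional entropies of an answer from below, and the long ones will bound them from above.

For the rest of this section, we assume that $h\in\Gam_r$ and show that $D^*\leq\tau$. Put $\Lambda=q^\ell$ and $\F=\F_\Lambda$. The $\ell$ copies of a file of size $s$ form a uniform vector in $\F^s$.

\subsubsection{The Nonlinear Map}

The following lemma is a standard covering by random translates.

\begin{lemma}\label{lem:cover}
Fix $0<\epsilon<1$. For all large $\ell$, there are sets $\mathcal C_a\subseteq(\F^\lambda)^r$, indexed by $a\in\F^g$, that cover all but a fraction $o(1)$ of $(\F^\lambda)^r$ and have the following properties for all $a$ and $S$.
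\begin{enumerate}
\item[(i)] On $\mathcal C_a$, the projection $x_S$ takes at most $\Lambda^{h(S)+\epsilon}$ values.
\item[(ii)] At most $\Lambda^{\eta-h(S)+\epsilon}$ points of $\mathcal C_a$ share any given value of $x_S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta=\epsilon/4$. Choose finite random variables $U_1,\dots,U_r$ whose entropy function is sufficiently close to $h$. For large $\ell$, their jointly typical set $\mathcal A$ has at least $\Lambda^{\eta-\delta}$ points. Its projection to $S$ has at most $\Lambda^{h(S)+\delta}$ points, and the fibers of that projection have at most $\Lambda^{\eta-h(S)+\delta}$ points \cite[Sec.~15.2]{cover}. Since $h(\{i\})+\delta\leq\lambda$, we can relabel each coordinate injectively so that $\mathcal A\subseteq(\F^\lambda)^r$.

Let each $\mathcal C_a$ be a union of $\lceil\Lambda^{2\delta}\rceil$ translates of $\mathcal A$, with all the translates independent and uniform. Properties (i) and (ii) hold for large $\ell$. A given point is left uncovered with probability at most
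\begin{align}
\big(1-\Lambda^{-g-\delta}\big)^{\Lambda^{g+2\delta}}\leq\exp(-\Lambda^\delta).
\end{align}
Some choice of translates therefore leaves at most this fraction uncovered.
\end{proof}

We fix these sets publicly. Let $\Phi(x)\in\F^g$ be the first $a$ with $x\in\mathcal C_a$, or $0$ if there is none.

\subsubsection{The Queries}

Every database is asked for the symbols in Table~\ref{tab:two}. Each occurrence of $\lc{U}$ stands for a linear combination of the symbols of file $U$, with its own coefficient vector. The query is the list of these vectors. Rows 2--5 contain $\zeta$ combinations of $Z$ in total. Rows 3 and 4 contain $\lambda+m=\sigma$ combinations of each $X_i$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|l|}
\hline
Row & Number of symbols & Form\\
\hline
1 & $\zeta$ & $\lc Z$\\
2 & $\sigma$ for each $i\in[r]$ & $\lc{X_i}+\lc Z$\\
3 & $g$ & a coordinate of $\Phi(x_1,\dots,x_r)$, plus $\lc Z$\\
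4 & one for each $j\in[m]$ & $\lc{Y_j}+\sum_{i=1}^r\lc{X_i}+\lc Z$\\
5 & one for each pad $E$ & $\lc E+\lc Z$\\
\hline
\end{tabular}
\caption{The answer of one database in Scheme 2. Row 3 uses a single input $(x_1,\dots,x_r)$, where $x_i$ consists of $\lambda$ combinations $\lc{X_i}$.}\label{tab:two}
\end{table}

All coefficient vectors are independent and uniform, apart from the identifications in steps 1 and 2.

\begin{enumerate}
\item \textbf{Short message $R_S$:} Read database indices modulo $N$. The $\zeta$ combinations of $Z$ in rows 2--5 of database $n$ are those in row 1 of database $n+1$. For $i\in S$, the $\sigma$ combinations of $X_i$ in rows 3 and 4 of database $n$ are those in row 2 of database $n+1$. For $j\leq u_S$, the combination $\lc{Y_j}$ is the same at all databases. We call $X_{S^c}$ the \emph{core} of this message.

\item \textbf{Long message $M_S$ or $M'_S$:} Each combination of an undesired file is the same at all databases. So is the whole input of $\Phi$. We call $(Z,X_S)$ the core of this message.

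\item \textbf{Check symbols:} In both cases, repeat the following $\lceil(N+1)\epsilon\ell\rceil$ times. Draw a uniform $\F_q$-linear form $\xi$ on all files and a uniform $\F_q$-linear form $\chi$ on the core. Ask database 1 for $\xi$ and database 2 for $\xi+\chi$.
\end{enumerate}

\subsubsection{Proof of Privacy}

No two vectors sent to the same database are identified with each other. For every desired message, a database therefore sees independent uniform coefficient vectors in the fixed format of Table~\ref{tab:two}. The forms that it receives in step 3, if any, are also independent and uniform.

\subsubsection{Correctness and Rate of Scheme 2}

All matrix dimensions in Table~\ref{tab:two} are fixed as $\ell\to\infty$. Thus, with probability tending to one, the random matrices used below have full rank. Given such coefficients, each input $x$ of $\Phi$ is uniform, so $x\in\mathcal C_{\Phi(x)}$ with probability tending to one. We assume these events. For each message, we first form a list of candidates for its core.

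\emph{Short message $R_S$.} Row 1 removes $Z$ from all other rows. Row 2 then reveals $x_S$ at every database and removes $X_S$ from row 4. By Lemma~\ref{lem:cover}(ii), row 3 leaves at most $\Lambda^{\eta-h(S)+\epsilon}$ values of $x_{S^c}$ at each database. For $i\notin S$, the $N\sigma$ combinations in row 2 and the $N\lambda$ input combinations of row 3 determine $X_i$. By \eqref{eq:uv}, the list has at most
\begin{align}\label{eq:listshort}
\Lambda^{N(\eta-h(S))+N\epsilon}=\Lambda^{(N-1)u_S+N\epsilon}
\end{align}
members. For each $j\leq u_S$, subtract the row-4 symbol of database 1 from those of the other databases. This gives $(N-1)u_S$ uniformly random linear equations in the core.

\emph{Long message $M_S$ or $M'_S$.} Subtract the answer of database 1 from the others in row 2 for $i\notin S$, in row 3, and in row 5 for the undesired pads. Together with row 1, this gives
\begin{align}
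z'=N\zeta+(N-1)\big(\sigma(r-|S|)+g+2v-v_S\big)
\end{align}
uniformly random equations in $Z$ alone. Substituting the parameters,
\begin{align}
z&=N\zeta-N\eta+(N-1)(m+2v),\\
z'&=N\zeta-N\eta+(N-1)(\lambda|S|+2v)+h(S).
\end{align}
Hence $z-z'=(N-1)(m-\lambda|S|)-h(S)$, which is positive, and $\Lambda^{z-z'}$ values of $Z$ remain.

Fix one of them. Row 3 of database 1 then gives the value of $\Phi$, which leaves at most $\Lambda^{h(S)+\epsilon}$ values of $x_S$ by Lemma~\ref{lem:cover}(i). For $i\in S$, row 2 and $x_i$ give $N\sigma+\lambda$ independent equations in $X_i$, which leave $(N-1)\lambda$ symbols free. The list therefore has at most
\begin{align}\label{eq:listlong}
\Lambda^{z-z'+h(S)+\epsilon+(N-1)\lambda|S|}=\Lambda^{(N-1)m+\epsilon}
\end{align}
members. The differences in row 4 give $(N-1)m$ uniformly random linear equations in the core.

\emph{Completion.} In both cases, the coefficients of the equations from row 4 and of the check symbols are independent of the list and the data. By \eqref{eq:listshort}, \eqref{eq:listlong} and the union bound, some wrong candidate satisfies all of them with probability at most $\Lambda^{N\epsilon}\Lambda^{-(N+1)\epsilon}\to0$. Once the core is known, rows 4 and 5 give $N$ independent equations in each desired $Y_j$ and each desired pad. These files have size $N$, so the user recovers the whole message.

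Each database returns $2\zeta$ symbols of $\F$. Including the check symbols, the download per copy tends to $\tau+2(N+1)\epsilon$. Letting $\epsilon\to0$ gives $D^*\leq\tau$.

\section{Converse Proofs}\label{sec:converse}

Take a correct and private sequence of schemes whose download per copy tends to $D<\infty$. Let $U$ be a set of messages or, in an overlapping library, a set of files. Define
\begin{align}
f_\ell(U)=\frac1{\rho\ell}\binom NT^{-1}\sum_{|\mathcal T|=T}H\big(A^{[k]}_{\mathcal T}\mid Q^{[k]}_{\mathcal T},U^\ell\big).
\end{align}
By privacy, this does not depend on $k$, so we drop the superscript. It is nonnegative and at most the download per copy. We pass to a subsequence on which $f_\ell(U)$ converges to some $f(U)$ for every $U$. In particular, $D\geq f(\emptyset)$.

\begin{lemma}\label{lem:basic}
For every $U$ and $k$,
\begin{align}\label{eq:step}
f(U)\geq H(W_k\mid U)+\rho f(U,W_k).
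\end{align}
In an overlapping library, any two sets of files satisfy
\begin{align}\label{eq:sub}
f(U)+f(U')\geq f(U\cup U')+f(U\cap U').
\end{align}
\end{lemma}

\begin{proof}
The first part is the recursion of \cite{sunjafar,tpir,search}. Let $Q$ and $A$ be all queries and answers for message $k$. Then
\begin{align}
\ell f_\ell(U)&=\frac1\rho\binom NT^{-1}\sum_{|\mathcal T|=T}H(A_{\mathcal T}\mid Q,U^\ell)\label{eq:c1}\\
&\geq H(A\mid Q,U^\ell)\label{eq:c2}\\
&=\ell H(W_k\mid U)+H(A\mid Q,U^\ell,W_k^\ell)-H(W_k^\ell\mid A,Q,U^\ell)\label{eq:c3}\\
&\geq\ell H(W_k\mid U)+\rho\ell f_\ell(U,W_k)-o(\ell).\label{eq:c4}
\end{align}
Here, \eqref{eq:c1} holds because $Q$ is independent of the data and $A_{\mathcal T}$ depends on $Q$ only through $Q_{\mathcal T}$. Step \eqref{eq:c2} is Han's inequality, and \eqref{eq:c3} is the chain rule. Step \eqref{eq:c4} uses the fact that $A$ contains each $A_{\mathcal T}$, together with Fano's inequality.

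For the second part, write $H(A_{\mathcal T}\mid Q_{\mathcal T},U^\ell)=H(A_{\mathcal T},U^\ell\mid Q_{\mathcal T})-\ell H(U)$. The first term is submodular in $U$. The second is additive, since the files are independent.
\end{proof}

\subsection{Converse for Theorem~\ref{thm:gap}}

Applying \eqref{eq:step} along any ordering of the messages proves \eqref{eq:chain}. Hence $D^*\geq\Dch\geq D_1$. Scheme 1 gives $D^*\leq D_1$ under \eqref{eq:gap}, which completes the proof of Theorem~\ref{thm:gap}.

\subsection{Converse for Theorem~\ref{thm:univ}}

Consider the library of Section~\ref{sec:library}, where $\rho=1/N$ and $h$ is now any nonzero integer polymatroid. Let $J$ be a set of pads. Apply \eqref{eq:step} first with $R_S$ and then with $R_{[r]}$, which contains every $Y_j$. This gives
\begin{align}
f(Z,X_S,J)&\geq N\mu(r-|S|)+N(m-u_S)+N(2v-|J|)+u_S=N\psi(S,|J|),\label{eq:lower}
\end{align}
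where, by \eqref{eq:uv},
\begin{align}
\psi(S,j)=\mu(r-|S|)+m+2v-j-\eta+h(S).
\end{align}
Let $J_S$ and $J'_S$ be the sets of pads in $M_S$ and $M'_S$. They are disjoint, and each has $v_S$ members. Applying \eqref{eq:step} with $M_S$,
\begin{align}
D&\geq z+N\mu|S|+Nv_S+\tfrac1Nf(Z,X_S,J_S)\label{eq:t1}\\
&\geq z+N\mu|S|+Nv_S+\psi(S,v_S)\label{eq:t2}\\
&=z+N\mu r+m+2v=\tau,\label{eq:t3}
\end{align}
where \eqref{eq:t2} uses \eqref{eq:lower}, and \eqref{eq:t3} uses \eqref{eq:uv} and \eqref{eq:tau}. For $S=\emptyset$, the expression in \eqref{eq:t2} is the chain sum of $M_\emptyset,R_\emptyset,R_{[r]}$. Hence $D^*\geq\Dch\geq\tau$. With Scheme 2, this proves that $D^*=\tau$ whenever $h\in\Gam_r$.

Conversely, suppose that $D^*=\tau$. By a diagonal choice, we may take a sequence of schemes with $D=\tau$. Then \eqref{eq:t2} is an equality for every $S$, and the same holds with $J'_S$ in place of $J_S$. Therefore,
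\begin{align}
f(Z,X_S)&\leq f(Z,X_S,J_S)+f(Z,X_S,J'_S)-f(Z,X_S,J_S\cup J'_S)\label{eq:s1}\\
&\leq2N\psi(S,v_S)-N\psi(S,2v_S)=N\psi(S,0),\label{eq:s2}
\end{align}
where \eqref{eq:s1} is \eqref{eq:sub}, and \eqref{eq:s2} uses these equalities and \eqref{eq:lower}. Taking $J=\emptyset$ in \eqref{eq:lower} gives the reverse inequality. Thus $f(Z,X_S)=N\psi(S,0)$ for all $S$. By the chain rule and the independence of the files,
\begin{align}
\frac1{N\ell}\sum_{n=1}^NH(X_S^\ell\mid A_n,Q_n,Z^\ell)&=N\mu|S|-\frac{f_\ell(Z)-f_\ell(Z,X_S)}N\label{eq:post}\\
&\longrightarrow h(S)+(N-1)\mu|S| .\label{eq:limit}
\end{align}
By (F1), the left side of \eqref{eq:post} belongs to $\Gam_r$ as a function of $S$, and so does its limit. The limit has the same tight part as $h$. By (F2), this tight part is in $\Gam_r$. Since $h$ is its tight part plus a nonnegative additive function, (F1) gives $h\in\Gam_r$.

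Finally, suppose that $r=4$ and that the schemes in the sequence are linear. For each value of $Q_n$, the function $S\mapsto H(X_S^\ell\mid A_n,Z^\ell)$ is the rank function of four subspaces. These are the spaces of forms in the $X_i^\ell$, taken modulo the forms in $A_n$ and $Z^\ell$. By (F3), the function satisfies Ingleton's inequality, and hence so does the limit \eqref{eq:limit}. Every term of that inequality vanishes on $S\mapsto|S|$. Thus $h$ satisfies it too, which completes the proof of Theorem~\ref{thm:univ}.

\subsection{Small Libraries for Which the Chain Bound Is Loose}\label{sec:small}

\subsubsection{Example 3: Four messages}

Let $a,b,c,d$ be files of size one, and let the messages be $(a,b)$, $(a,c)$, $(b,c)$ and $d$. Then $\Dch=2+\rho+\rho^2$. By \eqref{eq:step}, $f(a,b,c)\geq1$ and $f(a)\geq2+\rho$. By \eqref{eq:sub}, $f(a,b)+f(a,c)\geq3+\rho$. Averaging \eqref{eq:step} over the first two messages gives
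\begin{align}
D^*\geq2+\tfrac32\rho+\tfrac12\rho^2=\Dch+\tfrac12\rho(1-\rho).
\end{align}
Now give the files sizes $s+3,s+2,s+1,s$. The greedy indexing has $\gamma=1/(2s+5)$. The same inequalities give $D^*\geq s(2+\frac32\rho+\frac12\rho^2)$, while $\Dch\leq(s+3)(2+\rho+\rho^2)$. For $\rho\leq1/2$, the difference is at least $(s\rho-33)/4$. This proves Remark~\ref{rem:sharp}.

\subsubsection{Example 4: Equal sizes}

Let seven files of size one be the points of the Fano plane, and let the messages be its lines. Then $\Dch=3+2\rho+2\rho^2$, attained by three concurrent lines. Let two lines $B,B'$ meet at $a$. The third line through $a$ gives $f(B\cup B')\geq2$. Three lines that avoid $a$ give $f(a)\geq3+2\rho+\rho^2$. As in Example 3,
\begin{align}
D^*\geq3+\tfrac\rho2(5+2\rho+\rho^2)=\Dch+\tfrac12\rho(1-\rho)^2 .
\end{align}
Thus the general rate bound of \cite{pssr} is not tight for this family, for any $N\geq2$.

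\section{Conclusion and Discussion}

We removed the independence assumption from semantic PIR, under perfect privacy and vanishing error. For linear libraries that satisfy the gap condition \eqref{eq:gap}, the formula of \cite{semantic} remains exact with conditional entropies in place of sizes, for any number of colluding databases. Every overlap pattern with generic file sizes satisfies this condition once $N/T$ is large. For a fixed number of non-colluding databases and unrestricted sizes, the capacity problem contains the problem of recognizing almost entropic polymatroids.

Several questions remain. Theorem~\ref{thm:gap} does not cover nonlinear dependence or multi-message PIR with equal file sizes. The libraries in Theorem~\ref{thm:univ} have messages of unequal sizes, and we do not know whether the theorem holds with equal sizes or with collusion. Corollary~\ref{cor:hard}(c) concerns exact equality, and it leaves open whether the capacity can be approximated to any given precision. Finally, both schemes have a small probability of error, and we have not determined the zero-error capacities.

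\end{document}
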